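# A SHORT CONVERGENCE PROOF FOR THE DYNAMIC CONTROL OF INFEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two convergence theorems of Bielschowsky and Gomes for their trust cylinder algorithm. The algorithm uses no merit function, but we show that a linear combination of three numbers it already stores decreases at every iteration. Under the original global hypotheses (smoothness, boundedness, regularity, successful restorations, and bounds on the restoration and correction steps), it follows that every accumulation point is stationary. The two additional conditions previously imposed for this conclusion are not needed. When the iterates converge to a regular minimizer satisfying the second order sufficient condition, and the original local assumptions hold, a single estimate gives two-step superlinear convergence of both sequences of iterates. One-step superlinear convergence of the main sequence is also recovered when every iteration performs a restoration.

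**Key words.** nonlinear programming, trust cylinders, global convergence, superlinear convergence.

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. The problem studied here is

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0. \tag{1.1}$$

Write $g=\nabla f$, let $\nabla h$ be the Jacobian of $h$, and let $L(x,\lambda)=f(x)+\lambda^Th(x)$. Where $\nabla h(x)$ has full row rank, let $P(x)$ be the orthogonal projector onto its null space, and put

$$g_p(x)=P(x)g(x),\qquad \lambda_{LS}(x)=-\big(\nabla h(x)\nabla h(x)^T\big)^{-1}\nabla h(x)g(x).$$

These three functions are $C^1$ on the open set where they are defined. A point is *stationary* if $h$ and $g_p$ vanish there. All norms are Euclidean.

The *dynamic control of infeasibility* (DCI) of Bielschowsky and Gomes [2] confines its iterates to *trust cylinders* $\{x:\|h(x)\|\le\rho\}$, with $\rho$ tied to $\|g_p\|$. Like the trust funnel method of Gould and Toint [6], it has neither a penalty function nor a filter. It was extended to general constraints by Siqueira and Gomes [10], and implemented in Julia by Migot, Orban and Siqueira [8].

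Two theorems are proved in [2]. The global one, Theorem 3.6, gives a stationary accumulation point under hypotheses H1–H4, recalled in Section 3. To conclude that all accumulation points are stationary, it also asks the iterates $x_c^k,x^k$ and the multipliers $\lambda^k$ to satisfy

$$\|x^k-x_c^k\|=O(\|g_p(x_c^k)\|),\qquad \|\lambda^k-\lambda_{LS}(x_c^k)\|=O(\|g_p(x_c^k)\|). \tag{1.2}$$

The local one, Theorem 4.3, is called the main theorem there. It gives superlinear rates near a second order minimizer under four further assumptions, A1–A4, and its proof depends on the global analysis.

We prove both theorems from the definition of the algorithm, and the global one without (1.2). The chief simplification is the observation that

$$L(x_c^k,\lambda^k)+L_{ref}+M\rho_{max} \tag{1.3}$$

decreases at every iteration, for a suitable constant $M$. Here $L_{ref}$ and $\rho_{max}$ are the two control variables of the method. This replaces the summation over blocks of iterations in [2, Lemma 3.4]. It also frees the global theory from having to bound $\rho_{max}$ away from zero, which is the task of the long Lemma 3.5 of [2]. Such a bound is needed only near a minimizer, where it takes a few lines.

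Several ingredients are not new. The comparison between a horizontal gain of order $\sqrt\rho$ and a vertical loss of order $\rho$ is the central idea of [2]. The error bound in our Lemma 4.1 is also stated there, although we derive it without the convergence theory of SQP. The Cauchy estimate is classical, and our passage from $\liminf$ to $\lim$ is a compressed form of the argument of Thomas [11]; see [5, chap. 6] for both. The local analysis follows the line of Powell [9], Coleman and Conn [4] and Byrd [3]. A Lyapunov function of a different kind, the Lagrangian plus a multiple of $\|h\|$, is used for another method without a merit function by Bellavia, Gratton, Morini and Toint [1], who build on [7]. We know of no earlier use of (1.3), and of no earlier proof that (1.2) can be dropped.

Section 2 recalls the algorithm. Sections 3 and 4 treat global and local convergence, and Section 5 has some closing remarks.

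## 2. The DCI Algorithm.

Iteration $k$ moves from $x^{k-1}$ to a point $x_c^k$ by a vertical step, and from there to $x^k$ by a horizontal step. We abbreviate

$$\gamma_k=\|g_p(x_c^k)\|,\qquad L_c^k=L(x_c^k,\lambda^k),$$

$$D_k=L_c^k-L(x^k,\lambda^k),\qquad V_k=L_c^{k+1}-L(x^k,\lambda^k).$$

Thus $D_k$ is the decrease of the Lagrangian in a horizontal step, and $V_k$ is its change in the vertical step that follows.

The horizontal step uses the model $q(\delta)=g(x_c^k)^T\delta+\frac12\delta^TB^k\delta$, with $B^k$ symmetric. The Cauchy step $\delta_{CP}$ minimizes $q$ along $-g_p(x_c^k)$ subject to $\|\delta\|\le\Delta$. The parameters satisfy $0<\eta_1\le\frac12$, $0<\alpha_R<1$ and $\Delta_{min}>0$, and $\rho_{max}$ starts positive.

**Algorithm 2.1** ([2]). *Iteration $k$ of DCI.*

1. *Vertical step.* Set $x_c=x^{k-1}$ and take a tentative radius $\rho$. Repeat (a) and (b) until $\|h(x_c)\|\le\rho$.
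   - (a) If $\|h(x_c)\|>\rho$, perform a *restoration*: move $x_c$ to a point where $\|h\|\le\rho$.
   - (b) Choose $\rho\in[10^{-4}n_p\rho_{max},\,n_p\rho_{max}]$, where $n_p=\|g_p(x_c)\|/(\|g(x_c)\|+1)$.

   Call the results $x_c^k$ and $\rho^k$, and compute a multiplier estimate $\lambda^k$.
2. *Convergence test.* Stop if $\gamma_k=0$.
3. *Update of the control variables*, in this order.
   - (a) If $V_{k-1}\ge\frac12[L_{ref}-L(x^{k-1},\lambda^{k-1})]$, *halve* $\rho_{max}$.
   - (b) If $V_{k-1}>\frac12D_{k-1}$, *reset* $L_{ref}$ to $L_c^k$.
4. *Horizontal step.* Start from a radius $\Delta\ge\Delta_{min}$. Compute $\delta_t$ with
$$\nabla h(x_c^k)\delta_t=0,\qquad\|\delta_t\|\le\Delta,\qquad q(\delta_t)\le q(\delta_{CP}),$$
and a second order correction $\delta_{soc}$, possibly zero. Accept $x_+=x_c^k+\delta_t+\delta_{soc}$ as $x^k$ if
$$\|h(x_+)\|\le2\rho^k\quad\text{and}\quad L(x_+,\lambda^k)-L_c^k\le\eta_1q(\delta_t). \tag{2.1}$$
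Otherwise multiply $\Delta$ by $\alpha_R$ and make a new trial.

In [2], $\Delta$ may also be enlarged after an accepted step. That rule is covered here, since the starting radius in step 4 is arbitrary above $\Delta_{min}$.

We write $R_k$ and $L_{ref}^k$ for the values of $\rho_{max}$ and $L_{ref}$ at the end of iteration $k$. As in [2], $L_{ref}$ is the Lagrangian at an earlier point $x_c^j$. We count the iterations from the one that supplies its first value, so that $L_{ref}^0=L_c^0$.

## 3. Global convergence.

The hypotheses are those of [2].

**H1.** The functions $f$ and $h$ are $C^2$.

**H2.** The sequences $\{x_c^k\}$, $\{x^k\}$, $\{B^k\}$ and $\{\lambda^k\}$ are bounded.

**H3.** Step 1 always succeeds, $\nabla h$ has full row rank on the closure of $\{x_c^k\}$, and $\|x_c^{k+1}-x^k\|=O(\|h(x^k)\|)$.

**H4.** The trial steps satisfy $\|\delta_{soc}\|=O(\|\delta_t\|^2)$.

They are in force from now on. Constants, including those implied by $O$ and $\Theta$, may depend on the run but not on $k$ or on the trial step. As usual, $a=\Theta(b)$ means that $a=O(b)$ and $b=O(a)$.

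The numbers $\gamma_k$ and $R_k$ are bounded, and the value of $\rho_{max}$ used in step 1 is $R_k$ or $2R_k$. Hence

$$\|h(x_c^k)\|\le\rho^k=\Theta(R_k\gamma_k). \tag{3.1}$$

By (2.1), H3 and the Lipschitz continuity of $h$ on bounded sets,

$$\|h(x^k)\|+\|x_c^{k+1}-x^k\|+\|h(x_c^{k+1})\|=O(\rho^k)=O(R_k). \tag{3.2}$$

Since $V_k=f(x_c^{k+1})-f(x^k)+(\lambda^{k+1})^Th(x_c^{k+1})-(\lambda^k)^Th(x^k)$, there is therefore a constant $C>0$ with

$$V_k\le CR_k. \tag{3.3}$$

We need two lemmas. The first bounds $D_k$ from below.

**Lemma 3.1.** *If $\gamma_k>0$, step 4 ends after finitely many trials. In an infinite run, there is a constant $c>0$ such that*

$$D_k\ge c\,\gamma_k^2\left(\sqrt{R_k}+\|x_c^{k+1}-x_c^k\|\right). \tag{3.4}$$

*Proof.* Let $\beta=1+\sup_k\|B^k\|$. Evaluating $q$ at the step of length $\min\{\Delta,\gamma_k/\beta\}$ along $-g_p(x_c^k)$ gives

$$q(\delta_t)\le q(\delta_{CP})\le-\tfrac12\gamma_k\min\{\Delta,\gamma_k/\beta\}. \tag{3.5}$$

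For trials with $\|\delta_t\|\le1$, Taylor's formula, H2, H4 and $\nabla h(x_c^k)\delta_t=0$ give

$$h(x_+)=h(x_c^k)+O(\|\delta_t\|^2),\qquad L(x_+,\lambda^k)-L_c^k=q(\delta_t)+O(\|\delta_t\|^2). \tag{3.6}$$

Suppose that $\Delta\le c_0\min\{1,\gamma_k,\sqrt{\rho^k}\}$, with $c_0>0$ a small enough constant. Then the first remainder in (3.6) is at most $\rho^k$. The second is at most $\frac14\gamma_k\Delta$, hence at most $\frac12|q(\delta_t)|$ by (3.5). So (2.1) holds. Step 4 therefore ends, and its last trial has a radius

$$\Delta^k\ge\min\left\{\Delta_{min},\ \alpha_Rc_0\min\{1,\gamma_k,\sqrt{\rho^k}\}\right\}.$$

Put $t_k=\min\{\Delta^k,\gamma_k/\beta\}$. By (2.1) and (3.5), $D_k\ge\frac12\eta_1\gamma_kt_k$. It remains to show that $\gamma_k$ times the parenthesis in (3.4) is $O(t_k)$.

The number $\gamma_k\sqrt{R_k}$ is $O(1)$, $O(\gamma_k)$ and, by (3.1), $O(\sqrt{\rho^k})$. Hence it is $O(t_k)$. Next, $\|x^k-x_c^k\|=O(\min\{\Delta^k,1\})$, by H4 if $\Delta^k\le1$ and by H2 otherwise. Hence $\gamma_k\|x^k-x_c^k\|=O(t_k)$. Finally, $\|x_c^{k+1}-x^k\|=O(\sqrt{R_k})$ by (3.2), and the triangle inequality finishes the proof. □

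The second lemma contains all that we use about step 3.

**Lemma 3.2.** *In an infinite run, $\sum_kD_k<\infty$. Moreover,*

$$R_{k+1}<R_k\quad\text{implies}\quad c\,\gamma_k^2\sqrt{R_k}\le D_k\le2V_k. \tag{3.7}$$

*Proof.* Let $G_k=L_{ref}^k-L_c^k$, and note that $L_c^{k+1}-L_c^k=V_k-D_k$. Iteration $k+1$ halves $\rho_{max}$ exactly when $2V_k\ge G_k+D_k$, and it resets $L_{ref}$ exactly when $2V_k>D_k$.

We have $G_0=0$. A reset gives $G_{k+1}=0$, and otherwise $G_{k+1}=G_k+D_k-V_k\ge G_k$. Thus $G_k\ge0$ for all $k$, and (3.7) follows from the halving test and (3.4).

With $C$ as in (3.3), define

$$\Psi_k=L_c^k+L_{ref}^k+4CR_k .$$

If iteration $k+1$ makes no reset, then $\Psi_{k+1}-\Psi_k\le V_k-D_k\le-\frac12D_k$. If it makes one, then

$$\Psi_{k+1}-\Psi_k=-D_k+[\,2V_k-G_k-D_k\,]-4C(R_k-R_{k+1}).$$

Without a halving, the bracket is negative. With a halving, it is at most $2CR_k=4C(R_k-R_{k+1})$. In all cases, therefore,

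$$\Psi_{k+1}\le\Psi_k-\tfrac12D_k.$$

Since $\Psi_k\ge2L_c^k$ is bounded below, $\sum_kD_k$ is finite. □

The next theorem contains both assertions of [2, Theorem 3.6].

**Theorem 3.3.** *Assume H1–H4. Then DCI either stops at a stationary point after finitely many iterations, or generates infinite sequences with $g_p(x_c^k)\to0$ and $h(x_c^k)\to0$. In the second case, $\{x_c^k\}$ and $\{x^k\}$ have accumulation points, and all of them are stationary.*

*Proof.* By H3 and Lemma 3.1, no inner loop runs forever. If DCI stops, then $\gamma_k=0$, and $h(x_c^k)=0$ by (3.1). So let the run be infinite.

Some subsequence of $\{\gamma_k\}$ tends to zero. Indeed, if there are finitely many halvings, (3.4) and Lemma 3.2 give $\sum_k\gamma_k^2<\infty$. If there are infinitely many, then $R_k\to0$, and (3.7) and (3.3) give $c\gamma_k^2\le2C\sqrt{R_k}$ for infinitely many $k$.

By H2 and H3, $g_p$ is $C^1$ near the compact closure of $\{x_c^k\}$, and so it is Lipschitz on that set. The convexity of $t^3$ for $t\ge0$, followed by (3.4), yields a constant $C'$ with

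$$\gamma_k^3-\gamma_{k+1}^3\le3\gamma_k^2(\gamma_k-\gamma_{k+1})\le C'D_k .$$

Sum these inequalities from $k$ to $j-1$, and let $j\to\infty$ along the subsequence just found. We obtain

$$\gamma_k^3\le C'\sum_{i\ge k}D_i\longrightarrow0 .$$

Now (3.1) and (3.2) give $h(x_c^k)\to0$ and $x_c^{k+1}-x^k\to0$. The two bounded sequences thus have the same accumulation points, and these are stationary by continuity. □

## 4. Local Convergence.

As in [2], we now take an infinite run in which $x_c^k$ and $x^k$ converge to a *good minimizer* $x^*$. This means that $x^*$ is stationary, that $\nabla h(x^*)$ has full row rank, and that

$$W=\nabla^2_{xx}L(x^*,\lambda^*),\qquad\lambda^*=\lambda_{LS}(x^*),$$

is positive definite on the null space of $\nabla h(x^*)$. In particular, $\gamma_k\to0$. All statements below concern large $k$. The local assumptions of [2] are the following.

**A1.** $\lambda^k-\lambda_{LS}(x_c^k)=O(\gamma_k)$.

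**A2.** There is $\mu>0$ such that $y^TB^ky\ge\mu\|y\|^2$ whenever $\nabla h(x_c^k)y=0$.

**A3.** Let $d_k$ minimize $q$ on the null space of $\nabla h(x_c^k)$. If $d_k$ lies in the trust region, it is the first $\delta_t$ tried. Also, $P(x_c^k)(B^k-W)d_k=o(\|d_k\|)$.

**A4.** A restoration at $x^k$ leads to $x_c^{k+1}$ through one or more steps $y\mapsto y_+=y-A^T(AA^T)^{-1}h(y)$, each with $\|A-\nabla h(y)\|=O(\gamma_k)$. Without a restoration, $x_c^{k+1}=x^k$.

Second order corrections are allowed throughout. We put $e_k=\|x_c^k-x^*\|$, and begin by relating errors to residuals.

**Lemma 4.1.** *As $x\to x^*$,*

$$g_p(x)=P(x^*)W(x-x^*)+o(\|x-x^*\|), \tag{4.1}$$

$$\|x-x^*\|=\Theta(\|h(x)\|+\|g_p(x)\|). \tag{4.2}$$

*Consequently,*

$$e_k=\Theta(\gamma_k)\qquad\text{and}\qquad e_{k+1}=O(\|x^k-x^*\|). \tag{4.3}$$

*Proof.* We have $g_p(x)=P(x)\nabla_xL(x,\lambda^*)$ and $\nabla_xL(x^*,\lambda^*)=0$, which give (4.1). If $\nabla h(x^*)u=0$ and $P(x^*)Wu=0$, then $u^TWu=0$, so $u=0$. Thus the map $(h,g_p)$ vanishes at $x^*$ and has an injective derivative there. This proves (4.2). The first relation in (4.3) follows from (4.2) and (3.1), and the second from H3 and $h(x^*)=0$. □

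Next we show that the horizontal step is eventually the full step $d_k$, and describe its effect.

**Lemma 4.2.** *Under A1–A3, the first trial in step 4 is accepted for all large $k$, with $\delta_t=d_k$. Moreover,*

$$\|x^k-x^*\|=O(e_k), \tag{4.4}$$

$$g_p(x^k)=o(e_k), \tag{4.5}$$

$$\|x^k-x^*\|=O(\|h(x_c^k)\|)+o(e_k). \tag{4.6}$$

*Proof.* If $\nabla h(x_c^k)\delta=0$ and $q(\delta)\le0$, then $\frac\mu2\|\delta\|^2\le\gamma_k\|\delta\|$ by A2. So $d_k$ and the accepted $\delta_t$ are both $O(e_k)$. With H4, this proves (4.4).

By (4.3), (4.4) and A1, the points $x^k,x_c^{k+1}$ are within $O(e_k)$ of $x^*$, and $\lambda^k,\lambda^{k+1}$ are within $O(e_k)$ of $\lambda^*$. In particular, $\nabla_xL(\cdot,\lambda^*)=O(e_k)$ on the segment from $x^k$ to $x_c^{k+1}$. By (3.2), each of the three terms in

$$V_k=\big[L(x_c^{k+1},\lambda^*)-L(x^k,\lambda^*)\big]+(\lambda^{k+1}-\lambda^*)^Th(x_c^{k+1})-(\lambda^k-\lambda^*)^Th(x^k)$$

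is then $O(e_k\rho^k)=O(R_k\gamma_k^2)$. In view of (3.7), a halving requires $\sqrt{R_k}=O(R_k)$, which is impossible once $R_k$ is small. Hence there are finitely many halvings, and $\rho^k=\Theta(e_k)$.

Since $d_k\to0$ and step 4 starts with $\Delta\ge\Delta_{min}$, the first trial is $x_+=x_c^k+d_k+\delta_{soc}$. By (3.6),

$$\|h(x_+)\|\le\|h(x_c^k)\|+O(e_k^2)\le2\rho^k. \tag{4.7}$$

The minimizer $d_k$ satisfies

$$g_p(x_c^k)+P(x_c^k)B^kd_k=0, \tag{4.8}$$

so $q(d_k)=-\frac12d_k^TB^kd_k\le-\frac\mu2\|d_k\|^2$. Taylor's formula gives

$$L(x_+,\lambda^k)-L_c^k=g(x_c^k)^Td_k+\tfrac12d_k^TWd_k+o(\|d_k\|^2)=q(d_k)+o(\|d_k\|^2).$$

In the first equality, $\delta_{soc}$ is absorbed by the remainder, because of H4 and $\nabla_xL(x_c^k,\lambda^k)\to0$. The second equality is A3. Since $\eta_1<1$, both tests in (2.1) are passed, and $x^k=x_+$.

Finally, apply (4.1) at $x^k$ and at $x_c^k$, and use A3:

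$$g_p(x^k)=g_p(x_c^k)+P(x^*)Wd_k+o(e_k)=g_p(x_c^k)+P(x_c^k)B^kd_k+o(e_k).$$

By (4.8), this is (4.5). Inserting (4.5) and (4.7) in (4.2) gives (4.6). □

The last lemma is the usual Gauss–Newton estimate, in a form that allows any number of steps.

**Lemma 4.3.** *Under A4, $\|h(x_c^{k+1})\|=o(\|h(x^k)\|)$ along the indices $k$ with a restoration at $x^k$.*

*Proof.* Fix $\varepsilon\in(0,\frac12]$. For $y$ in a small ball $U$ about $x^*$ and $k$ large, the matrix $A$ of A4 is close to $\nabla h(x^*)$. So $\|y_+-y\|\le K\|h(y)\|$ for a constant $K$. Since $h(y)+A(y_+-y)=0$,

$$h(y_+)=\int_0^1\big[\nabla h(y+t(y_+-y))-A\big](y_+-y)\,dt .$$

If $U$ is small enough and $k$ large enough, this gives $\|h(y_+)\|\le\varepsilon\|h(y)\|$. By induction, the $j$th point of the restoration satisfies $\|h\|\le\varepsilon^j\|h(x^k)\|$ and lies within $2K\|h(x^k)\|$ of $x^k$, hence in $U$ for large $k$. Thus $\|h(x_c^{k+1})\|\le\varepsilon\|h(x^k)\|$. □

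We can now prove [2, Theorem 4.3].

**Theorem 4.4.** *Assume H1–H4 and A1–A4, and let $x_c^k$ and $x^k$ converge to a good minimizer $x^*$. Then*

$$\|x^{k+1}-x^*\|=o(\|x_c^k-x^*\|), \tag{4.9}$$

*and both sequences converge two-step superlinearly:*

$$\|x^{k+2}-x^*\|=o(\|x^k-x^*\|),\qquad\|x_c^{k+2}-x^*\|=o(\|x_c^k-x^*\|).$$

*If there is a restoration at every $x^k$, then $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*Proof.* Along the indices with a restoration at $x^k$, (4.6), Lemma 4.3 and (4.3) give

$$\|x^{k+1}-x^*\|=O(\|h(x_c^{k+1})\|)+o(e_{k+1})=o(\|x^k-x^*\|).$$

This proves the last assertion. Together with (4.4), it also proves (4.9) for these indices.

Along the other indices, $x_c^{k+1}=x^k$. Then (4.4), (4.3) and (4.5) give

$$\|x^{k+1}-x^*\|=O(e_{k+1})=O(\|g_p(x^k)\|)=o(e_k).$$

So (4.9) holds for the whole sequence. Combining it with (4.3),

$$e_{k+2}=O(\|x^{k+1}-x^*\|)=o(e_k),\qquad\|x^{k+2}-x^*\|=o(e_{k+1})=o(\|x^k-x^*\|).\qquad\square$$

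## 5. Conclusions.

The two tests in step 3 of DCI make $\Psi_k$ decrease, apart from a loss at each halving that the term $4CR_k$ pays for. Once this is seen, global convergence needs only the crude bound $V_k=O(R_k)$, and it no longer matters whether $R_k$ tends to zero. Under H1–H4, every accumulation point is thus stationary, whatever bounded multiplier estimates are used and whether or not the horizontal steps are $O(\|g_p\|)$. Locally, the single estimate (4.9) does the work of the four asymptotic relations (4.20)–(4.23) of [2].

We have kept the hypothesis that restorations succeed at regular points, so nothing is claimed about infeasible or degenerate problems. It would be natural to ask whether the same Lyapunov function serves for the extension to inequality constraints in [10].
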